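# Almost everywhere convergence of the SQH scheme for two classes of nonlinear PDE optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential quadratic Hamiltonian (SQH) scheme is analysed for elliptic and parabolic problems with a scalar distributed control. Breitenbach and Borzì proved, under a pointwise descent condition, that strong accumulation points of its iterates, if there are any, satisfy the Pontryagin maximum principle (PMP). Here the entire sequence is shown to converge almost everywhere to a PMP solution for two classes of problems.

The first class has a monotone semilinear state equation and a bounded, lower semicontinuous control cost. We assume the same descent condition, which is automatic for convex costs, and a second-order condition at one weak accumulation point, which is automatic for linear equations with a uniformly convex tracking term. The second class has a bilinear state equation with positive source and nonnegative initial value, nonnegative control bounds, a uniformly convex tracking term and no control cost. It requires no further condition, and the limit is the global minimiser.

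Singular arcs are allowed and no Tikhonov term is needed. The error in the cost is $o(1/k)$ and the PMP residual is $o(k^{-1/2})$ almost everywhere, while the controls can converge arbitrarily slowly.

MSC2020: 49K20, 49M05, 65K10, 35J61, 35K58.

## 1 Introduction

The PMP suggests computing an optimal control by repeated pointwise minimisation of the Hamiltonian. This idea goes back to Krylov and Chernous'ko [11]. Sakawa and Shindo [17] stabilised it with a quadratic penalty, and Bonnans [3] showed that the optimality residual of their method tends to zero. The SQH scheme of Breitenbach and Borzì [4, 5] adapts the weight of the penalty during the iteration and applies to problems governed by partial differential equations (PDEs).

The main result of [5] is Theorem 6 of that paper. It assumes a descent condition, stated as (8) below, and a subsequence of the controls that converges strongly in $L^2$. It concludes that a further subsequence converges almost everywhere, that the limit satisfies the PMP, and that the pointwise PMP residual vanishes along this subsequence. Whether a strong accumulation point exists is left open, even for the $L^1$ control problem computed in [5, Section 4].

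The difficulty lies in the singular arcs, where the Hamiltonian has more than one minimiser. There, convergence of the state and of the adjoint does not prevent the controls from oscillating.

For control-affine problems the SQH step is a proximal gradient step. The convex theory of such methods gives weak convergence [7] and the rate $o(1/k)$ for the values [2], and norm convergence can fail in a general Hilbert space [10, 1]. Weak convergence becomes strong if the limit is bang-bang [19]. Rates for related methods are known under bang-bang growth or source conditions [16, 15]. For non-convex costs, strong limit points are obtained in [20] with a Tikhonov term, and in [14] under additional assumptions. A different PMP-based method is shown in [21] to drive the integrated residual to zero. For the identification of a potential, which is a bilinear problem, local norm convergence of the Landweber iteration is classical [9].

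We know of no earlier result that gives pointwise convergence of the full sequence for the following problems when singular arcs are allowed. Here $L$ is a second-order elliptic or parabolic operator.

S) **Semilinear problem**
$$\min_{y,u}\int_Z h(z,y)+g(u)\,dz,\quad\text{subject to } Ly+d(z,y)=u,\quad u\in U_{ad};$$

B) **Bilinear problem**
$$\min_{y,u}\int_Z h(z,y)\,dz,\quad\text{subject to } Ly+uy=\tilde f,\quad u\in U_{ad}.$$

Our main result is Theorem 5. Under the assumptions of Section 2, it states that the whole sequence of the unmodified SQH scheme converges almost everywhere to a PMP solution. For S) we need (8) and a second-order condition at one weak accumulation point. Such points always exist, and the condition involves growth in the state only. For B) we need no hypothesis on the iterates, although the reduced cost is not convex in general.

These classes are narrower than the general framework of [5]. Vector-valued controls and bilinear problems with a control cost are not treated, and for non-convex $g$ condition (8) remains a hypothesis.

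The proof starts from a Fejér-type estimate, as is usual for proximal gradient methods. We adapt it to non-convex functionals and to the possibly unbounded step lengths of the SQH scheme. We then find length scales at which the accumulated adjoint updates have small second differences, while the error in the control has small averages. Balancing a positive against a negative norm in this way is in the spirit of compensated compactness [13]. A density argument, together with the last-exit device familiar from the Skorokhod reflection problem, turns the balance into a pointwise statement.

Section 2 fixes the setting. Section 3 recalls the SQH scheme and proves Theorem 5, using local estimates that are verified for S) and B) in Section 4. Section 5 contains consequences and examples. The pointwise lemma and the standard PDE estimates are placed in the Appendix.

## 2 Formulation of the optimal control problems

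Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain and $A=-\operatorname{div}(a\nabla\,\cdot)$, where $a\in C^1(\bar\Omega;\mathbb R^{n\times n})$ is symmetric and uniformly positive definite. In the elliptic case, $Z=\Omega$ and $L=L^*=A$. In the parabolic case, $Z=\Omega\times(0,T)$, $L=\partial_t+A$ and $L^*=-\partial_t+A$. Equations are understood weakly, with homogeneous Dirichlet conditions. Parabolic states have the initial value $y_0\in H^1_0(\Omega)\cap L^\infty(\Omega)$, and adjoints vanish at $t=T$.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(Z)$. The symbol $W_q$ stands for $W^{2,q}$ in the elliptic case and $W^{2,1}_q$ in the parabolic case. Constants $C$ may change from line to line.

We consider
$$\min J(y,u):=\int_Z h(z,y)+g(u)\,dz,\qquad Ly=f(z,y,u),\qquad u\in U_{ad},\tag{1}$$
where $U_{ad}$ is the set of measurable functions $Z\to K_U$. We make the following assumptions.

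A.1) The function $h$ is measurable in $z$ and of class $C^2$ in $y$. On each set $Z\times[-M,M]$, the functions $h,\partial_yh,\partial_{yy}h$ are bounded, and $\partial_{yy}h$ is continuous in $y$ uniformly with respect to $(z,y)$.

A.2) The set $K_U\subset\mathbb R$ is nonempty and compact, and $g:K_U\to\mathbb R$ is bounded and lower semicontinuous.

A.3) One of the following two cases holds.

- S) $f=u-d(z,y)$, where $d$ has the properties listed in A.1) and $\partial_yd\ge0$.
- B) $f=\tilde f(z)-uy$, with $\tilde f\in L^\infty(Z)$, $\tilde f\ge f_0>0$ and $y_0\ge0$. Moreover, $K_U=[u_a,u_b]$ with $0\le u_a<u_b$, $g=0$, and $\partial_{yy}h\ge\gamma>0$.

Let $\hat K$ be the convex hull of $K_U$. The set $\hat U$ of measurable functions $Z\to\hat K$ is weakly compact in $L^2(Z)$. Let $\hat g$ be the supremum of the affine minorants of $g$. It is finite, convex and lower semicontinuous on the interval $\hat K$, hence continuous there.

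The Hamiltonian is $H(z,y,u,p):=h(z,y)+g(u)+pf(z,y,u)$. Each $u\in\hat U$ has a unique state $y_u$ and a unique adjoint $p_u$, given by
$$L^*p_u=\partial_yh(z,y_u)+\partial_yf(z,y_u,u)\,p_u .\tag{2}$$
By the maximum principle for $L$ and $L^*$, both are bounded in $L^\infty(Z)$ uniformly in $u$. A control $u\in U_{ad}$ satisfies the PMP if the residual
$$\Delta H_u(z):=H(z,y_u,u,p_u)-\min_{w\in K_U}H(z,y_u,w,p_u)\tag{3}$$
vanishes almost everywhere.

Put $b_u:=1$ in case S), $b_u:=-y_u$ in case B), and $\Phi_u:=b_up_u$. The part of $H(z,y_u,w,p_u)$ that depends on $w$ is then $\Phi_u(z)w+g(w)$. We also define
$$F(u):=\int_Zh(z,y_u)\,dz,\qquad \hat G(u):=\int_Z\hat g(u)\,dz,\qquad \hat J:=F+\hat G,$$
$$R(w,u):=F(w)-F(u)-(\Phi_u,w-u).$$
The following standard facts are proved in Appendix B.

**Lemma 1.** *Let $u,w\in\hat U$ and $Y:=y_w-y_u$. The function $b_u$ is continuous and has no zero in $Z$, and*
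$$LY+cY=b_u(w-u)\quad\text{for some } c \text{ with } 0\le c\le C.\tag{4}$$
*Furthermore,*
$$R(w,u)=\int_Z\int_0^1(1-s)\,\partial_{yy}H(z,y_u+sY,u,p_u)\,ds\;Y^2\,dz+(p_u(b_w-b_u),w-u),\tag{5}$$
*and, with a constant $\theta$,*
$$\|Y\|+\|\Phi_w-\Phi_u\|\le C\|w-u\|,\qquad |R(w,u)|\le\theta\|w-u\|^2.\tag{6}$$
*If $u_n\rightharpoonup u$ in $\hat U$, then $y_{u_n}\to y_u$ and $p_{u_n}\to p_u$ uniformly.*

## 3 The SQH method and its pointwise convergence

The augmented Hamiltonian is
$$K_\epsilon(z,y,u,v,p):=H(z,y,u,p)+\epsilon(u-v)^2.\tag{7}$$
We use Algorithm 1 of [5] without its stopping test. We write $y^k,p^k,\Phi^k,\Delta H^k$ for the quantities that belong to $u^k$.

**Algorithm 1 (SQH method)**

1. Fix $\epsilon>0$, $\sigma>1$, $\zeta\in(0,1)$, $\eta>0$ and $u^0\in U_{ad}$. Set $k=0$.
2. Select $u\in U_{ad}$ such that $u(z)$ minimises $K_\epsilon(z,y^k,\cdot,u^k,p^k)$ over $K_U$ for almost every $z$.
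3. If $J(y_u,u)-J(y^k,u^k)>-\eta\|u-u^k\|^2$, replace $\epsilon$ by $\sigma\epsilon$. Otherwise set $u^{k+1}:=u$ and $\epsilon_k:=\epsilon$, replace $\epsilon$ by $\zeta\epsilon$, and increase $k$ by one.
4. Return to Step 2.

We use condition (8) of [5] in the following slightly weaker form. For all sufficiently large $k$, almost all $z$ and all $w\in K_U$,
$$K_{\epsilon_k}(z,y^k,u^{k+1},u^k,p^k)+\epsilon_k(w-u^{k+1}(z))^2\le K_{\epsilon_k}(z,y^k,w,u^k,p^k).\tag{8}$$
This holds whenever $K_U$ is an interval and $g$ is convex, because $K_\epsilon-\epsilon w^2$ is then convex in $w$. In particular, it holds in case B).

Let $\delta^k:=u^{k+1}-u^k$. The first part of the next lemma is contained in [5].

**Lemma 2.** *The sequence $(u^k)$ is well defined, the weights $\epsilon_k$ have an upper bound $\bar\epsilon$, and $\sum_k\|\delta^k\|^2<\infty$. If (8) holds, then for large $k$ and almost everywhere in $Z$ we have $g(u^{k+1})=\hat g(u^{k+1})$ and*
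$$\hat g(w)\ge\hat g(u^{k+1})-(\Phi^k+2\epsilon_k\delta^k)(w-u^{k+1})\quad\text{for all }w\in\hat K.\tag{9}$$
*In this case, also $\|\Delta H^{k+1}\|\le C\|\delta^k\|$ for large $k$.*

*Proof.* By (6), the control of Step 2 satisfies $J(y_u,u)-J(y^k,u^k)\le(\theta-\epsilon)\|u-u^k\|^2$. It is therefore accepted if $\epsilon\ge\theta+\eta$, which gives the first two claims. The third follows by summing the acceptance test.

Expanding the squares in (8) gives
$$g(w)\ge g(u^{k+1})-(\Phi^k+2\epsilon_k\delta^k)(w-u^{k+1}),\qquad w\in K_U.$$
The right-hand side is an affine minorant of $g$ that is exact at $u^{k+1}$. This proves $g(u^{k+1})=\hat g(u^{k+1})$ and (9). The same inequality yields $\Delta H^{k+1}\le C(|\delta^k|+|\Phi^{k+1}-\Phi^k|)$, and we conclude with (6). □

**Remark 3.** The last argument also works in the general framework of [5], if $f$ and $\partial_yf$ are bounded for controls in $K_U$ and $y$ in the convex hull of the state values. There (8) gives
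$$\Delta H^{k+1}\le C(|\delta^k|+|y^{k+1}-y^k|+|p^{k+1}-p^k|),$$
so that $\sum_k\|\Delta H^k\|^2<\infty$. Hence the residual estimate of [5, Theorem 6] holds along the whole sequence, whether or not an accumulation point exists. This does not yet give convergence of the controls.

Let $\bar u\in\hat U$ be a weak accumulation point of $(u^k)$, with associated $\bar y,\bar p,\bar b,\bar\Phi$. Define
$$\psi_z(w):=\hat g(w)+\bar\Phi(z)w,\qquad [w_1(z),w_2(z)]:=\operatorname*{arg\,min}_{\hat K}\psi_z,\qquad \Sigma:=\{w_1<w_2\}.$$
The functions $w_1,w_2$ are monotone functions of $\bar\Phi$, hence measurable. We call $\Sigma$ the singular set. For $u\in\hat U$, put
$$\ell(u):=\int_Z\psi_z(u)-\psi_z(\bar u)\,dz,\qquad e(u):=\hat J(u)-\hat J(\bar u)=\ell(u)+R(u,\bar u).$$

**Lemma 4.** *If (8) holds, then $w_1\le\bar u\le w_2$ almost everywhere, and so $\ell\ge0$. The numbers $e_k:=e(u^k)$ tend to zero and satisfy, for large $k$,*
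$$\eta\|\delta^k\|^2\le e_k-e_{k+1}.\tag{10}$$

*Proof.* For large $k$ we have $J(y^k,u^k)=\hat J(u^k)$, so (10) is the acceptance test. Let $u^{k_n}\rightharpoonup\bar u$. Then $u^{k_n+1}\rightharpoonup\bar u$ and $\Phi^{k_n}+2\epsilon_{k_n}\delta^{k_n}\to\bar\Phi$ in $L^2(Z)$. Weak lower semicontinuity of $\hat G$ and (9) give, for every $w\in\hat U$,
$$\hat G(\bar u)\le\liminf_n\hat G(u^{k_n+1})\le\limsup_n\hat G(u^{k_n+1})\le\hat G(w)+(\bar\Phi,w-\bar u).$$
The choice $w=w_1$ proves the first claim. The choice $w=\bar u$ gives $e_{k_n+1}\to0$, and then $e_k\to0$ by monotonicity. □

In case S) we use the following second-order condition. There are $\gamma,r>0$ such that
$$\ell(u)+\int_Z\partial_{yy}H(z,\bar y,\bar u,\bar p)(y_u-\bar y)^2dz\ge\gamma\|y_u-\bar y\|^2\quad\text{for all }u\in\hat U\text{ with }\|y_u-\bar y\|_\infty\le r.\tag{11}$$
For elliptic problems with affine $g$, this is Assumption 3.4 of Casas, Domínguez Corella and Jork [6], written with $y_u-\bar y$ in place of the linearised state. It does not require $\bar u$ to be bang-bang, and it is compatible with minimising sequences that converge only weakly.

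We can now state the main result.

**Theorem 5.** *Let A.1) to A.3) hold, and let $(u^k)$ be generated by Algorithm 1 with any parameters and any initial guess. In case S), assume that (8) holds and that some weak accumulation point $\bar u$ satisfies (11). In case B), let $\bar u$ be any weak accumulation point. Then:*

*(i) $\lim_{k\to\infty}u^k(z)=\bar u(z)$ for almost all $z\in Z$. In particular, $u^k\to\bar u$ in $L^q(Z)$ for all $q<\infty$. The states and adjoints converge uniformly.*

*(ii) $\bar u\in U_{ad}$, and $\bar u$ satisfies the PMP for the original problem (1).*

*(iii) We have*
$$J(y^k,u^k)-J(\bar y,\bar u)=o(k^{-1}),\qquad\|y^k-\bar y\|=o(k^{-1/2}),\qquad\sum_kk\|\Delta H^k\|^2<\infty.$$
*In particular, $\Delta H^k(z)=o(k^{-1/2})$ for almost all $z\in Z$.*

The proof uses two lemmas. The first is proved in Section 4.

**Lemma 6.** *Under the hypotheses of Theorem 5 there are $r,C>0$ such that the following holds for all $u,w$ in $\mathcal N:=\{u\in\hat U:\|y_u-\bar y\|_\infty\le r\}$.*

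*C.1) $\|y_u-\bar y\|^2\le Ce(u)$.*

*C.2) There is a measurable weight $\omega_u$ with $0\le\omega_u\le C$, $\|\omega_u-1\|^2\le Ce(u)$ and*
$$e(u)\le C\int_Z\omega_u\big(\Phi_u(u-\bar u)+\hat g(u)-\hat g(\bar u)\big)dz.$$

*C.3) $|(\Phi_u-\bar\Phi,w-\bar u)|\le C(e(u)+e(w))$.*

*C.4) There is a function $q_u$ on $Z$ that equals $\Phi_u-\bar\Phi$ on $\Sigma$ and satisfies $\|q_u\|^2_{W_2(Z')}\le C(Z')\,e(u)$ for every open $Z'\Subset Z$.*

For the second lemma, let $B_\rho:=\{|x|<\rho\}$ in the elliptic case and $B_\rho:=\{|x|<\rho,\ |t|<\rho^2\}$ in the parabolic case. Fix an even, nonnegative $\varphi\in C_c^\infty(B_1)$ with integral one, and let $\varphi_\rho$ be its rescaling to $B_\rho$ with integral one. Define
$$M_\rho\chi(z):=\int\varphi_\rho(z')\chi(z+z')\,dz',$$
$$D_\rho\chi(z):=\int\varphi_\rho(z')\,|\chi(z+z')+\chi(z-z')-2\chi(z)|\,dz'.$$
For $Z'\Subset Z''\Subset Z$ and small $\rho$, Appendix B shows that
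$$\|M_\rho(L\chi)\|_{L^2(Z')}\le C\rho^{-2}\|\chi\|,\qquad\|D_\rho\chi\|_{L^2(Z')}\le C\rho^2\|\chi\|_{W_2(Z'')}.\tag{12}$$
We write $[x]_\pm:=\max(\pm x,0)$. The next lemma is proved in Appendix A.

**Lemma 7.** *Let $(v^k)$ be bounded in $L^\infty(Z)$, let $\xi^k\in L^1_{loc}(Z)$, and let $\nu^k,\lambda^k$ be measurable. Let $k_j\to\infty$ and $\rho_j\to0$. Suppose that the following holds at almost every point of a measurable set $\Sigma\subset Z$:*

*(a) $v^{k+1}=v^k-\xi^k-\nu^k+\lambda^k$ and $\nu^kv^{k+1}\ge0$ for all $k$, and $\sum_k|\lambda^k|<\infty$;*

*(b) $\sum_k[\nu^k]_+<\infty$ or $\limsup_kv^k\le0$;*

*(c) $\sum_k[\nu^k]_-<\infty$ or $\liminf_kv^k\ge0$;*

*(d) $M_{\rho_j}v^{k_j}\to0$ and $\sum_{k<k_j}D_{\rho_j}\xi^k\to0$ as $j\to\infty$.*

*Then $v^{k_j}\to0$ almost everywhere on $\Sigma$.*

*Proof of Theorem 5.* Put $v^k:=u^k-\bar u$ and $s_k:=1/(2\epsilon_k)$. Notice that $s_k\ge1/(2\bar\epsilon)$, but that no upper bound for $s_k$ is available.

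*Step 1: convergence of the states.* By (4) and (22), the differences of two states form a bounded set in a Hölder space. On this set, convergence to zero in $L^2(Z)$ implies uniform convergence. Hence $\|y^{k+1}-y^k\|_\infty\to0$.

If $k$ is large and $u^k\in\mathcal N$, then C.1) and $e_k\to0$ give $\|y^k-\bar y\|_\infty\le r/2$, and therefore $u^{k+1}\in\mathcal N$. By Lemma 1, infinitely many iterates lie in $\mathcal N$. Thus all late iterates do, and $y^k\to\bar y$ uniformly.

Every weak accumulation point therefore has the state $\bar y$, and so equals $\bar u$ by (4). It follows that $u^k\rightharpoonup\bar u$, and that $p^k\to\bar p$ and $\Phi^k\to\bar\Phi$ uniformly.

We discard finitely many iterates, so that $u^k\in\mathcal N$ and the conclusions of Lemmas 2 and 4 hold for all $k\ge0$. If some $e_k$ vanishes, then by (10) the sequence is eventually equal to $\bar u$, and we pass to Step 5. Assume from now on that $e_k>0$ for all $k$.

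*Step 2: summability.* Let $\pi^k:=\hat g(u^k)-\hat g(u^{k+1})-\Phi^k\delta^k$. Taking $w=u^k$ in (9) shows that $\pi^k\ge0$. By (6) and (10),
$$\int_Z\pi^kdz=e_k-e_{k+1}+R(u^{k+1},u^k)\le(1+\theta/\eta)(e_k-e_{k+1}).$$
Taking $w=\bar u$ in (9) gives
$$-s_k^{-1}\delta^kv^{k+1}\ge\Phi^kv^k+\hat g(u^k)-\hat g(\bar u)-\pi^k.$$
We multiply by $\omega_{u^k}$, integrate and use C.2). With constants $c_0,C_0>0$, we obtain
$$-s_k^{-1}(\omega_{u^k}\delta^k,v^{k+1})\ge3c_0e_k-C_0(e_k-e_{k+1}).\tag{13}$$

Let $\kappa:=\min(1/2,c_0/C_0)$. We call $k$ *slow* if $e_k-e_{k+1}\le\kappa e_k$, and *fast* otherwise. Along the fast indices $e_k$ decreases geometrically, and $\|\delta^k\|\le(e_k/\eta)^{1/2}$. Hence
$$\sum_{k\text{ fast}}\big(e_k+\|\delta^k\|\big)<\infty.\tag{14}$$

Put $a_k:=-(\delta^k,v^{k+1})$. Since $2a_k\le\|v^k\|^2-\|v^{k+1}\|^2$, the partial sums of $\sum a_k$ are bounded above. By (14), the same is true if we sum over the slow indices only. For slow $k$, the estimate (13), the bound on $\|\omega_{u^k}-1\|$ and Young's inequality give
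$$a_k\ge2c_0s_ke_k-C\|\delta^k\|\sqrt{e_k}\ge c_0s_ke_k-C\|\delta^k\|^2.$$
Together with (14), this proves
$$\sum_{k\text{ slow}}s_ke_k<\infty,\qquad\sum_ke_k<\infty.\tag{15}$$

*Step 3: the pointwise recursion.* Let $\mu^k:=-(\Phi^k-\bar\Phi)-\delta^k/s_k$. Then (9) reads
$$\psi_z(w)\ge\psi_z(u^{k+1})+\mu^k(w-u^{k+1}),\qquad w\in\hat K.\tag{16}$$
As $\sum\|\delta^k\|^2<\infty$, we have $\delta^k\to0$ and $\mu^k\to0$ almost everywhere. Thus $\psi_z(u^k(z))\to\min\psi_z$, and
$$\operatorname{dist}(u^k,[w_1,w_2])\to0\quad\text{almost everywhere}.\tag{17}$$
This proves pointwise convergence outside $\Sigma$.

Next, (16) with $w=w_1$ and $w=w_2$ gives
$$\mu^kv^{k+1}\ge(w_2-\bar u)[\mu^k]_++(\bar u-w_1)[\mu^k]_-\ge0.\tag{18}$$
By C.3), we have $s_k(\mu^k,v^{k+1})=a_k-s_k(\Phi^k-\bar\Phi,v^{k+1})\le a_k+Cs_ke_k$. Step 2 therefore implies that $\sum_{k\text{ slow}}s_k\mu^kv^{k+1}$ is integrable, and so finite almost everywhere.

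Define
$$(\xi^k,\nu^k,\lambda^k):=\begin{cases}(s_kq_{u^k},\,s_k\mu^k,\,0)&\text{if }k\text{ is slow},\\(0,\,0,\,\delta^k)&\text{if }k\text{ is fast}.\end{cases}$$
Condition (a) of Lemma 7 holds on $\Sigma$ by C.4), (14) and (18). Where $\bar u<w_2$, the inequality (18) gives $\sum[\nu^k]_+<\infty$. Where $\bar u=w_2$, we have $\limsup v^k\le0$ by (17). This is (b), and (c) follows in the same way with $w_1$.

*Step 4: choice of the scales.* For $j\ge0$, set
$$k_j:=\min\{k:e_k\le4^{-j}\},\qquad S_j:=1+\sum_{k<k_j,\ k\text{ slow}}s_k\sqrt{e_k},\qquad\rho_j:=(2^{-j}/S_j)^{1/4}.$$
Then $k_j\to\infty$ and $\rho_j\to0$. Since $k<k_j$ is equivalent to $2^{-j}<\sqrt{e_k}$, exchanging the sums and using (15) gives
$$\sum_j2^{-j}S_j\le2+2\sum_{k\text{ slow}}s_ke_k<\infty.\tag{19}$$

Fix $Z'\Subset Z$. For large $j$, the estimates (12), together with (4), C.1) and C.4), yield
$$\|M_{\rho_j}(\bar b\,v^{k_j})\|_{L^2(Z')}\le C\rho_j^{-2}2^{-j}=C(2^{-j}S_j)^{1/2},$$
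$$\Big\|\sum_{k<k_j}D_{\rho_j}\xi^k\Big\|_{L^2(Z')}\le C\rho_j^2S_j=C(2^{-j}S_j)^{1/2}.$$
By (19), these norms are square summable in $j$. Both sequences of functions therefore tend to zero almost everywhere in $Z'$. Since $\bar b$ is continuous without zeros and the $v^k$ are uniformly bounded, also $M_{\rho_j}v^{k_j}\to0$ almost everywhere in $Z'$. As $Z'$ is arbitrary, (d) holds. Lemma 7 and (17) now give $v^{k_j}\to0$ almost everywhere in $Z$.

To treat the remaining indices, let $V_j:=\sum_{k_j\le k<k_{j+1}}|\delta^k|$. For these $k$ we have $4^{-j-1}<e_k\le4^{-j}$. The Cauchy–Schwarz inequality and (10) give
$$\|V_j\|^2\le(k_{j+1}-k_j)\frac{4^{-j}}\eta\le\frac4\eta\sum_{k_j\le k<k_{j+1}}e_k.$$
By (15), $V_j\to0$ almost everywhere. Since $|v^k|\le|v^{k_j}|+V_j$ for $k_j\le k<k_{j+1}$, statement (i) follows.

*Step 5: the PMP and the rates.* The set $K_U$ is closed, so $\bar u\in U_{ad}$. Almost everywhere,
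$$g(\bar u)\le\liminf_kg(u^k)=\lim_k\hat g(u^k)=\hat g(\bar u)\le g(\bar u).$$
Hence $g(\bar u)+\bar\Phi\bar u=\psi_z(\bar u)\le\psi_z(w)\le g(w)+\bar\Phi w$ for all $w\in K_U$. This is (ii).

It also follows that $e_k=J(y^k,u^k)-J(\bar y,\bar u)$. This sequence is nonincreasing and summable, so $ke_k\to0$, and C.1) gives the rate for the states. Finally, by Lemma 2 and (10),
$$\sum_k(k+1)\|\Delta H^{k+1}\|^2\le C\sum_k(k+1)(e_k-e_{k+1})=C\sum_ke_k<\infty.\qquad\square$$

## 4 Verification of the local estimates

This section proves Lemma 6. For $u\in\hat U$ we write $v_u:=u-\bar u$, $Y_u:=y_u-\bar y$ and $P:=p_u-\bar p$. We omit the index $u$ when only one control is involved.

### 4.1 Application to semilinear problems

Subtracting the adjoint equations gives $|L^*P+\partial_yd(z,\bar y)P|\le C|Y|$. By (22) and (23),
$$\|P\|_\infty\le C\|Y\|_\infty,\qquad\|P\|_{W_2(Z')}\le C(Z')\|Y\|.$$
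Let $Q$ be the integral in (11). By (5), the uniform continuity in A.1) and the bound on $\|P\|_\infty$, we can reduce $r$ so that, on $\mathcal N$,
$$|R(u,\bar u)-Q/2|+|R(\bar u,u)-Q/2|\le\tfrac\gamma4\|Y\|^2.$$
Since $\ell\ge0$, condition (11) gives
$$e(u)\ge\tfrac12(\ell(u)+Q)-\tfrac\gamma4\|Y\|^2\ge\tfrac\gamma4\|Y\|^2.$$
This is C.1), and C.4) follows with $q_u:=P$.

We take $\omega_u:=1$. The integral in C.2) is then
$$m:=e(u)+R(\bar u,u)\ge\ell(u)+Q-\tfrac\gamma4\|Y\|^2\ge\tfrac{3\gamma}4\|Y\|^2.$$
In case S), formula (5) gives $|R(w,u)|\le C\|y_w-y_u\|^2$. Hence $e(u)\le m+C\|Y\|^2\le Cm$, which is C.2). The same bound on $R$, together with C.1) and the identity
$$(\Phi_u-\bar\Phi,w-\bar u)=R(w,\bar u)+R(\bar u,u)-R(w,u),$$
proves C.3). □

### 4.2 Application to bilinear problems

Here $\bar y>0$ and $\bar\Phi=-\bar p\bar y$, so $\Sigma=\{\bar p=0\}$. Lemma 4 gives $-\bar pv=|\bar pv|$, and thus $\ell(u)=(|\bar pv|,\bar y)$. By (5),
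$$(|\bar pv|,y_u)+\tfrac\gamma2\|Y\|^2\le e(u)\le(|\bar pv|,y_u)+C\|Y\|^2\quad\text{for all }u\in U_{ad}.\tag{20}$$
This proves C.1). The differences of the states and of the adjoints satisfy
$$(L+\bar u)Y=-vy_u,\qquad(L^*+u)P=\tilde hY+|\bar pv|,\qquad\gamma\le\tilde h\le C,$$
where $\tilde h:=\int_0^1\partial_{yy}h(z,\bar y+sY)\,ds$.

*Comparison of the states.* Let $r\le f_0/(20u_b)$, $u\in\mathcal N$ and $W:=\pm Y-\bar y/4$. Where $W>0$ we have $\bar y<4r$ and $y_u\le5r$, so $(L+\bar u)W\le5ru_b-f_0/4\le0$ there. Testing with $[W]_+$, which has zero boundary and initial values, gives $[W]_+=0$. Hence $|Y|\le\bar y/4$. By (20), the quantities $e(u)$ and $\ell(u)+\|Y\|^2$ are comparable on $\mathcal N$.

*Estimate of the adjoint.* Write $P=P_1+P_2$, where $(L^*+u)P_1=\tilde hY$ and $(L^*+u)P_2=|\bar pv|$. Then $\|P_1\|_{H^1(Z)}\le C\|Y\|$ and $0\le P_2\le C$. Let $\chi$ solve $(L+u)\chi=1$ with zero data. By comparison, $\chi\le y_u/f_0\le C\bar y$. Therefore
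$$\|P_2\|_{L^1(Z)}=(|\bar pv|,\chi)\le C\ell(u),\qquad\text{and so}\qquad\|P\|^2\le Ce(u).$$

*Proof of C.3).* We have $\Phi_u-\bar\Phi=-\bar pY_u-Py_u$ and
$$-(Py_w,v_w)=(P,(L+\bar u)Y_w)=(\tilde hY_u+|\bar pv_u|-Pv_u,\,Y_w).$$
Consequently,
$$(\Phi_u-\bar\Phi,v_w)=(|\bar pv_w|,Y_u)+(|\bar pv_u|,Y_w)+(\tilde hY_u-Pv_u,Y_w)-(Pv_w,Y_u-Y_w).\tag{21}$$
The first two terms are bounded in modulus by $\ell(w)/4$ and $\ell(u)/4$. The others are bounded by $C(\|Y_u\|^2+\|Y_w\|^2+\|P\|^2)$. This proves C.3).

*Proof of C.2).* For $w=u$, the term $(Pv,Y)$ in (21) can be as large as $\|Y\|^2$, because $v$ is not small. The weight serves to cancel most of it.

For an open set $Z_0\Subset Z$, put $\omega_u:=\bar y/y_u$ on $Z_0$ and $\omega_u:=1$ elsewhere. Then $0\le\omega_u\le4/3$ and $\|\omega_u-1\|\le C(Z_0)\|Y\|$. On $Z_0$ we have $(\omega_u-1)\Phi_u=p_uY$. Using (21) with $w=u$, we get
$$\int_Z\omega_u\Phi_uv\,dz=\int_Z|\bar pv|\big(\bar y+(2-\mathbf 1_{Z_0})Y\big)dz+(\tilde hY,Y)-\int_{Z\setminus Z_0}PvY\,dz$$
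$$\ge\tfrac12\ell(u)+\gamma\|Y\|^2-u_b\|P_1\|_{L^2(Z\setminus Z_0)}\|Y\|-u_br\|P_2\|_{L^1(Z)}.$$
The space $H^1(Z)$ embeds in $L^{q_0}(Z)$ for some $q_0>2$. By Hölder's inequality, we can choose $Z_0$, independently of $u$, such that $u_b\|P_1\|_{L^2(Z\setminus Z_0)}\le\frac\gamma2\|Y\|$. We then reduce $r$ so that $u_br\|P_2\|_{L^1(Z)}\le\frac14\ell(u)$. The integral is now at least $\frac14\ell(u)+\frac\gamma2\|Y\|^2$, which proves C.2).

*Proof of C.4).* Take $q_u:=-Py_u$, which equals $\Phi_u-\bar\Phi$ on $\{\bar p=0\}$. On compact subsets of $Z$ the function $\bar y$ is bounded below, so $|\bar pv|^2\le C|\bar pv|\bar y$ there. The equation for $P$ and (23) give $\|P\|^2_{W_2(Z'')}\le C(Z'')e(u)$ for every $Z''\Subset Z$.

Again by (23), the states are uniformly bounded in $W_q(Z'')$ for every finite $q$. In particular, their spatial gradients are locally bounded. The product rule now gives $\|Py_u\|_{W_2(Z')}\le C\|P\|_{W_2(Z'')}$ for $Z'\Subset Z''$. Here the terms $P\nabla^2y_u$ and $P\partial_ty_u$ are estimated by Hölder's inequality with $P\in L^{q_0}(Z')$. □

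## 5 Global optimality and examples

In two cases the limit solves the control problem, and no second-order condition has to be checked.

**Corollary 8.** *Let A.1) to A.3) hold. Assume either case B), or case S) with $d$ affine in $y$, $\partial_{yy}h\ge\gamma>0$ and (8). Then (1) has a unique solution, and the SQH sequence converges to it as in Theorem 5.*

*Proof.* In case S) we have $\partial_{yy}H=\partial_{yy}h\ge\gamma$ and $\ell\ge0$, so every weak accumulation point satisfies (11). Thus Theorem 5 applies in both cases. By (5) and (20), respectively,
$$J(y_u,u)-J(\bar y,\bar u)\ge e(u)\ge\tfrac\gamma2\|y_u-\bar y\|^2\quad\text{for all }u\in U_{ad}.$$
By (4), the right-hand side vanishes only for $u=\bar u$. □

For non-convex $g$, this includes an existence statement: in the linear setting of Corollary 8, one run that satisfies (8) proves that an optimal control exists. Conversely, if such a problem has no solution, then the inequality in (8) fails infinitely often along every run.

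**Example 9.** Let $h=\frac12(y-y_d)^2$ with $y_d\in L^\infty(Z)$, let $K_U$ be an interval, and let $g(u)=\frac\alpha2u^2+\beta|u|$ with $\alpha,\beta\ge0$. Then (8) holds. For $d=0$, Corollary 8 applies without further assumptions. This covers the problem with $\alpha=0$ in [5, Section 4] and its parabolic counterpart. For $d=y^3$, we have $\partial_{yy}H=1-6py$. Theorem 5 then applies as soon as one weak accumulation point satisfies $\sup_Z\bar p\bar y<1/6$.

The next example shows that no rate can be added to Theorem 5 (i).

**Example 10.** Let $\Omega=(0,\pi)$, $L=-d^2/dx^2$, $f=u$, $g=0$, $K_U=[-1,1]$ and $u^0=0$, and fix the parameters of Algorithm 1. For $\bar u\in U_{ad}$, take $h=\frac12(y-y_{\bar u})^2$, so that $\bar u$ is the solution.

The iterate $u^{k+1}$ is the projection of $u^k-s_kp^k$ onto $[-1,1]$. Moreover, $s_k\le C\zeta^{-k}$ and $\|(p^k)'\|_\infty\le C$, with $C$ independent of $\bar u$. Hence $u^k$ vanishes at $0$ and $\pi$ and has a Lipschitz constant $\Lambda_k$ that is independent of $\bar u$. It follows that $|(u^k,\sin Nx)|\le\pi\Lambda_k/N$.

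Let $r_k>0$ tend to zero. Choose strictly increasing integers $m_j$ and $N_j$ with $r_{m_j}\le4^{-j}$ and $\pi\Lambda_{m_j}/N_j\le2^{-j}$, and put $\bar u:=\sum_{j\ge1}2^{-j}\sin N_jx$. Testing with $\sin N_jx$ gives $\|u^{m_j}-\bar u\|_{L^1}\ge(\pi/2-1)2^{-j}$. Therefore
$$\limsup_{k\to\infty}\|u^k-\bar u\|_{L^1}/r_k=\infty.$$

## Conclusion

For the semilinear and bilinear problems of Theorem 5, the strong accumulation point required in [5, Theorem 6] does not have to be assumed. The whole SQH sequence converges almost everywhere, including on singular arcs, with rates for the cost, the state and the PMP residual. Our argument does not decide whether this persists for non-convex costs when (8) fails, or for semilinear equations when (11) fails.

## A Proof of Lemma 7

We fix representatives and remove a null set from $\Sigma$, so that (a) to (d) hold everywhere on $\Sigma$. The hypotheses are invariant under changing all signs. It therefore suffices to show, for each $\tau>0$, that $\limsup_jv^{k_j}\le3\tau$ almost everywhere on $\Sigma$.

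By (a) to (c), every point of $\Sigma$ with $\limsup_kv^k>0$ belongs, for some $N$, to one of the sets
$$E_N^1:=\Big\{z\in\Sigma:\sum_{k\ge N}(|\nu^k|+|\lambda^k|)\le\tau\Big\},$$
$$E_N^2:=\Big\{z\in\Sigma:\sum_{k\ge N}([\nu^k]_++|\lambda^k|)\le\tau,\ \ \inf_{k\ge N}v^k\ge-\tau\Big\}.$$
Let $E$ be one of these countably many sets. By the differentiation theorem for the sets $B_\rho$ [18, Chapter I], almost every $z\in E$ is a density point of $E$ and a Lebesgue point of $v^N$. Fix such a point $z$.

Let $G:=\{z':z+z'\in E\text{ and }z-z'\in E\}$. Since $z$ is a density point, $\int_G\varphi_{\rho_j}\to1$. For large $j$, define
$$\mathcal M_j\chi:=\Big(\int_G\varphi_{\rho_j}\Big)^{-1}\int_G\varphi_{\rho_j}(z')\chi(z+z')\,dz'.$$
This is an average of values of $\chi$ on $E$, and $|\mathcal M_j\chi-M_{\rho_j}\chi(z)|\le o(1)\|\chi\|_\infty$. Hence
$$\mathcal M_jv^{k_j}\to0,\qquad\mathcal M_jv^N\to v^N(z).$$
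The set $G$ is symmetric and $\varphi$ is even. Once $\int_G\varphi_{\rho_j}\ge1/2$, we therefore have $|\mathcal M_j\chi-\chi(z)|\le D_{\rho_j}\chi(z)$.

Let $N\le l\le k_j$ and $\Xi:=\sum_{l\le k<k_j}\xi^k$. By (d), $\mathcal M_j\Xi-\Xi(z)=o(1)$ uniformly in $l$. On $E$, summing (a) gives $v^{k_j}\ge v^l-\Xi-\tau$. Applying $\mathcal M_j$, we obtain
$$-\Xi(z)\le-\mathcal M_jv^l+\tau+o(1),$$
uniformly in $l$.

We now choose $l$. If $E=E_N^1$, take $l=N$. If $E=E_N^2$, let $l$ be the last index in $\{N,\dots,k_j\}$ with $v^l(z)\le0$, or $l=N$ if there is none. In the second case, $v^{k+1}(z)>0$ for $l\le k<k_j$, and so $\nu^k(z)\ge0$ for these $k$.

In both cases, summing (a) at the point $z$ gives $v^{k_j}(z)\le v^l(z)-\Xi(z)+\tau$. Therefore
$$v^{k_j}(z)\le v^l(z)-\mathcal M_jv^l+2\tau+o(1).$$
If $l=N$, then $v^l(z)-\mathcal M_jv^l=o(1)$. If $l>N$, then $E=E^2_N$, so $v^l(z)\le0$ and $\mathcal M_jv^l\ge-\tau$. Thus $\limsup_jv^{k_j}(z)\le3\tau$. □

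## B Estimates for the state and adjoint equations

We use the following classical results; see [8, Chapters 8 and 9] and [12, Chapters III and IV]. They also hold with $L^*$ in place of $L$.

If $0\le c\le C$ and $L\chi+c\chi=\varrho$ with zero boundary and initial data, then, for some $\vartheta>0$,
$$\|\chi\|_{H^1(Z)}\le C\|\varrho\|,\qquad\|\chi\|_{C^\vartheta(\bar Z)}\le C\|\varrho\|_\infty.\tag{22}$$
For open sets $Z'\Subset Z''\subseteq Z$ and $2\le q<\infty$, weak solutions satisfy
$$\|\chi\|_{W_q(Z')}\le C\big(\|L\chi\|_{L^q(Z'')}+\|\chi\|_{L^q(Z'')}\big).\tag{23}$$

*Proof of Lemma 1.* In case B), the state $y_u$ is continuous in $Z$ by (23) and positive by the strong maximum principle. Subtracting the state equations gives (4), with $c=\int_0^1\partial_yd(z,y_u+sY)\,ds$ in case S) and $c=w$ in case B). Testing (2) with $Y$ gives
$$(\partial_yH(z,y_u,u,p_u),Y)=(p_u,f(z,y_w,u)-f(z,y_u,u))+(p_ub_w,w-u).$$
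Taylor's formula for $H$ in the variable $y$ then yields (5).

The difference $p_w-p_u$ solves an equation with an operator $L^*+c'$, where $0\le c'\le C$. Its right-hand side is bounded by $C|Y|$, apart from the additional term $-p_u(w-u)$ in case B). With (22) and (5), this gives (6).

Let $u_n\rightharpoonup u$, and let $\chi_n$ solve $L\chi_n=b_u(u_n-u)$ with zero data. By (22), the sequence $(\chi_n)$ tends weakly to zero and is bounded in $C^\vartheta(\bar Z)$, so it tends to zero uniformly. By (4), $(L+c_n)(y_{u_n}-y_u-\chi_n)=-c_n\chi_n$, and (22) shows that $y_{u_n}\to y_u$ uniformly. The same argument applies to the adjoints. □

*Proof of (12).* For the first estimate, move $L$ onto the kernel. The resulting kernel is supported in a translate of $B_\rho$ and bounded by $C\rho^{-2}|B_\rho|^{-1}$. Young's convolution inequality gives the claim.

For the second estimate, multiply $\chi$ by a cut-off function that is supported in $Z''$ and equals one near $\bar Z'$. The second difference with increment $(x,t)\in B_\rho$ has the Fourier multiplier $2\cos(\xi\cdot x+\xi_0t)-2$. Its modulus is at most $\rho^2(|\xi|^2+2|\xi_0|)$, where $t$ and $\xi_0$ are absent in the elliptic case. Plancherel's theorem and Minkowski's inequality complete the proof. □
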